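# Learning the Optimal Precision-Recall Curve: Possible in Probability, Impossible Almost Surely

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring function can be graded by the sup norm distance between its Precision-Recall (PR) curve and the optimal one. This paper asks whether scoring functions without ties, learned from classification data, can drive that distance to zero for every distribution. The answer depends on the mode of convergence. Nearest neighbor rules fail, but a rule that starts its list at a randomly chosen positive instance converges in probability for every distribution, and its way of breaking ties attains the sharp minimax constant. No rule converges almost surely for every distribution. In fact, every rule that always converges in probability has, for some smooth distribution, an error whose upper limit is almost surely 1, the largest possible value. We determine exactly which prior knowledge of the maximal precision removes this obstruction.

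## 1. Introduction

PR curves are the usual display of ranking performance when the head of the list matters most, as in Information Retrieval. They order scoring functions in the same way as ROC curves (Davis & Goadrich, 2006), but they measure distances differently. A set of tiny probability placed at the head of the list hardly moves the ROC curve, yet it can bring the PR curve close to zero. Clémençon & Vayatis (2009) proposed to grade a scoring function with continuous score distributions by the sup norm distance from its PR curve to the optimal curve. They went on to study the estimation of the curve of a fixed scoring function, for recalls in $[\epsilon,1-\epsilon]$. Our purpose is to find out whether their criterion can be driven to zero by learning.

Existing guarantees do not settle this. Any $L^1$-consistent regression estimate is consistent for the area under the ROC curve (Clémençon et al., 2008), and there are estimates that converge almost surely for every distribution (Devroye et al., 1996). Other results cover the ROC sup norm under regularity assumptions (Clémençon & Vayatis, 2010), a fixed top fraction of the list (Clémençon & Vayatis, 2007; Tasche, 2018), or losses that emphasize the top (Rudin, 2009; Li et al., 2014). None controls precision at all recalls. The closest work concerns best-of-$N$ selection. Dorner et al. (2025) show that the limiting precision of a given score cannot be extrapolated from its behavior at larger recalls. Huang et al. (2025) show that a score with small quadratic error can have a bad top, and they replace maximization by a regularized random selection. Neither asks whether a learner can design a strict ranking that is safe all the way to its top.

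We show that this is possible in probability and impossible almost surely. Gaps between the two modes are known for ergodic processes, in forecasting (Bailey, 1976) and in testing (Yao, 2026). For i.i.d. data one does not expect them: the existence of pointwise consistent tests, for instance, implies that of almost surely consistent ones (Ermakov, 2014, Theorem 3.3). Here the gap occurs with i.i.d. data, Gaussian positive instances and smooth densities, and it is as wide as it can be.

Section 2 fixes the notation. Section 3 treats convergence in probability and the cost of breaking ties. Section 4 contains the impossibility theorem and the conditions under which it can be escaped. Proofs are collected in the Appendix.

## 2. Preliminaries

We first express PR curves in terms of odds, and then define the learning problem.

### 2.1. Distributions

The pair $(X,Y)$ takes values in $\mathcal X\times\{-1,+1\}$, with $\mathcal X=\mathbb R^d$. Let $p=\mathbb P\{Y=+1\}$ and $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$. Let $G$ and $H$ be the laws of $X$ given $Y=+1$ and $Y=-1$. We denote by $\mathbf P$ the set of distributions for which $0<p<1$ and $G,H$ are equivalent and atomless. Set
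$$\rho=\frac{1-\eta}{\eta},\qquad \nu=\rho\,G=\frac{1-p}{p}H,\qquad r=\operatorname{ess\,inf}\rho .$$
The *maximal precision* is $M=\operatorname{ess\,sup}\eta=1/(1+r)$.

### 2.2. PR curves and regret

Let $\mathcal S_0$ be the set of measurable $s:\mathcal X\to\mathbb R$ such that $s(X)$ has a continuous distribution. For $s\in\mathcal S_0$ and a recall $\beta\in(0,1)$, let $A_s(\beta)$ be the upper level set of $s$ with $G(A_s(\beta))=\beta$. Then
$$\mathrm{PR}_s(\beta)=\frac1{1+q_s(\beta)},\qquad q_s(\beta)=\frac1\beta\int_{A_s(\beta)}\rho\,dG. \tag{1}$$
If $s$ has ties, $\beta q_s(\beta)$ is interpolated linearly across them, which amounts to ordering tied items at random. In both cases $\beta(q_s(\beta)-r)$ is nondecreasing in $\beta$.

By the Neyman-Pearson lemma, the optimal curve is $\mathrm{PR}^*=1/(1+q^*)$, where $q^*(\beta)=\min\{\nu(A)/\beta: G(A)=\beta\}$. This is the average over $(0,\beta)$ of the quantile function of $\rho$ under $G$. Hence $q^*$ is continuous and nondecreasing on $[0,1]$, with $q^*(0)=r$. The *regret* of $s$ is
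$$\Delta(s)=\sup_{0<\beta<1}\big(\mathrm{PR}^*(\beta)-\mathrm{PR}_s(\beta)\big)\le\sup_{0<\beta<1}\big(q_s(\beta)-q^*(\beta)\big). \tag{2}$$

We say that $s$ has an *$m$-dip* if $q_s(\beta)>m$ for some $\beta$. Such a $\beta$ is smaller than $\nu(\mathcal X)/m$. So, for $m>\nu(\mathcal X)$, an $m$-dip implies
$$\mathrm{PR}^*\big(\nu(\mathcal X)/m\big)-\frac1{1+m}\le\Delta(s)\le M, \tag{3}$$
and the left side tends to $M$ as $m\to\infty$.

### 2.3. Ranking rules

Let $\mathcal D_n$ consist of the first $n$ terms of an i.i.d. sequence $(X_i,Y_i)$. A *rule* is a sequence of jointly measurable functions $s_n(x)=s_n(x,\mathcal D_n,\omega)$, where $\omega$ is an independent random seed. It is *tie-free* on a family of distributions if, under each of them, $s_n\in\mathcal S_0$ almost surely. It is *weakly consistent* at a distribution if $\Delta(s_n)\to0$ in probability, and *strongly consistent* if $\Delta(s_n)\to0$ almost surely.

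## 3. Consistency in probability

A consistent estimate of $\eta$ is not enough. The nearest neighbor estimate fails for every tuning allowed by the theorem of Stone (1977).

**Proposition 1** *(Nearest neighbors) Let $d=1$, $k_n\to\infty$ and $k_n/n\to0$. Let $\widehat\eta_n(x)$ be the proportion of positive labels among the $k_n$ nearest neighbors of $x$. There is a distribution in $\mathbf P$, with Lebesgue densities, such that $\limsup_n\mathbb E\,\Delta(\widehat\eta_n)=1$. This remains true however the ties of $\widehat\eta_n$ are broken.*

### 3.1. The anchoring algorithm

Fix a Borel injection $\iota:\mathcal X\to(0,1)$, and write $\langle t\rangle$ for the fractional part of $t$.

---
**Algorithm 1** Anchored ranking

1. Let $J_n=\lceil n^{1/4}\rceil$. Cut $(0,1)$ at the empirical quantiles of order $j/J_n$ of the values $\iota(X_i)$ with $i$ odd and $Y_i=+1$. Call *blocks* the preimages of these intervals. If there is no such $i$, use a single block.
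2. Number the blocks $B_1,B_2,\dots$ by increasing count of odd-indexed negative instances.
3. Let the *anchor* $X_*$ be the first even-indexed positive instance in $B_1$. If there is none, use a fixed point.
4. Output $s_n(x)=-j-\langle\iota(x)-\iota(X_*)\rangle$ for $x\in B_j$.
---

Steps 1 and 2 form a classical histogram with statistically equivalent blocks (Devroye et al., 1996). The last two steps read the best block cyclically, starting from the anchor. The function $s_n$ is injective, so the rule is tie-free on $\mathbf P$.

**Theorem 2** *(Universal consistency) At every distribution in $\mathbf P$,*

*(i) Algorithm 1 is weakly consistent;*

*(ii) the rule with ties defined by $\bar s_n=-j$ on $B_j$ is strongly consistent.*

Part (ii) is stated for comparison. That pooling the top of a list protects against errors in the score is a known idea; see Taylor (2016) and, for best-of-$N$ selection, arXiv:2612.37479.

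**Remark 1** (REPAIRING A GIVEN RULE) One may replace $\iota$ by a tie-free pilot score with values in $(0,1)$, trained on independent data. Part (i) still holds if the pilot's PR curve converges to $\mathrm{PR}^*$ in probability at each fixed recall. The proof uses injectivity only to produce the set $I$ below, and an upper level set of the pilot serves the same purpose.

### 3.2. The cost of breaking ties

A constant score has $\mathrm{PR}\equiv p$. The next result gives the probability with which a strict ranking must fall below this level. Anchoring is optimal, and data beyond a single positive instance do not help in the worst case.

**Theorem 3** *(Minimax tie-breaking) Let $0<a<p<M_0\le1$ and*
$$\pi=\frac{a\,(M_0-p)}{p\,(M_0-a)}.$$
*For every $n\ge1$,*
$$\pi\le\inf_{s_n}\ \sup_P\ \mathbb P\Big\{\inf_\beta \mathrm{PR}_{s_n}(\beta)<a\Big\}\le\pi+(1-p)^n .$$
*The supremum is over distributions in $\mathbf P$ with $\mathbb P\{Y=+1\}=p$ and $M\le M_0$, and the infimum is over tie-free rules. The upper bound holds for $s_n(x)=-\langle\iota(x)-\iota(X_*)\rangle$, where $X_*$ is the first positive instance.*

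For example, with balanced classes and $M_0=1$, every tie-free rule has worst-case probability at least $1/3$ of a precision below $1/4$, at every sample size.

**Remark 2** (ESTIMATION *vs.* LEARNING) The lower bound uses a negative population that is partly a huge smoothed sample. Its true PR curve then inherits the fluctuations that empirical curves have near zero recall, which the restriction to $[\epsilon,1-\epsilon]$ removes from the estimation problem.

## 4. Almost sure consistency

We now show that no tie-free rule improves Theorem 2(i) to almost sure convergence, even if $G$ is known and everything is smooth.

### 4.1. The impossibility theorem

Let $G$ be the standard Gaussian law on $\mathbb R^d$, and let $L^1_+(G)$ be the set of nonnegative $G$-integrable functions. For $\rho\in L^1_+(G)$, define $P_\rho$ by
$$P_\rho(dx,+1)=p\,G(dx),\qquad P_\rho(dx,-1)=p\,\rho(x)G(dx),\qquad p=\frac1{1+\|\rho\|_1}.$$
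Call $\rho$ and $P_\rho$ *regular* if $\rho$ is positive and $C^\infty$, with $\nabla\rho\ne0$ almost everywhere. Both class densities are then positive and smooth, and $\eta(X)$ has a density. In particular, the optimal score $\eta$ belongs to $\mathcal S_0$.

**Theorem 4** *(Impossibility) Let $(s_n)$ be a rule that is tie-free and weakly consistent at every regular distribution. Then there is a regular distribution under which*
$$\limsup_{n\to\infty}\Delta(s_n)=1\quad\text{almost surely.}$$
*The same equality holds under $P_\rho$ for all $\rho$ in a dense $G_\delta$ subset of $L^1_+(G)$. Consequently, no tie-free rule is strongly consistent at all regular distributions.*

The idea is the following. When $\eta$ approaches its supremum only at infinity, weak consistency forces the top of the list to visit as many disjoint regions as we like. Raising the maximal precision by an amount of order $\delta$ leaves room to hide clusters of negative instances in all these regions at once. As in Theorem 3, each visit then fails with probability of order $\delta$. The number of visits can be made much larger than $1/\delta$.

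**Remark 3** (ON THE TOP HIT) Dips occur at vanishing recall, but they affect finite collections. Suppose that $q_s(\beta)>m$, and let $u=\mathbb P\{X\in A_s(\beta)\}$. Among $N=\lceil\sqrt m/u\rceil$ new items, the one with the highest score is positive with probability at most
$$Nu/m+(1-u)^N\le 2/\sqrt m+e^{-\sqrt m}.$$
Under the distribution of Theorem 4, the rule therefore infinitely often outputs a ranking whose top hit, for some collection size, is almost certainly irrelevant.

### 4.2. Side information

By Theorem 2(ii), allowing ties removes the obstruction. Two kinds of prior knowledge do so as well.

**Theorem 5** *(Recovering strong consistency)*

*(i) Let $\mathcal M\subset(0,1]$. A tie-free rule that is strongly consistent on $\{P\in\mathbf P: M\in\mathcal M\}$ exists if and only if $\mathcal M$ does not contain a strictly increasing sequence together with its limit.*

*(ii) Let $\Phi\ge0$ be Borel, with $\Phi(y)/y\to\infty$ as $y\to\infty$. There is a randomized rule that is tie-free and strongly consistent at every $P\in\mathbf P$ under which $X$ has a density $f$ with $\int\Phi(f(x))\,dx<\infty$.*

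Thus knowing the maximal precision exactly is enough, while knowing it up to any positive error is not. Likewise, $f\in L\log L$ is enough, while $f\in L^1\cap C^\infty$ is not. Part (ii) shows that the tall, narrow peaks in the densities built for Theorem 4 cannot be avoided.

## 5. Conclusion

The optimal PR curve can be learned in sup norm, by strict rankings and for every distribution, provided convergence is understood in probability. Almost sure convergence is impossible, and every rule that achieves the first goal has the largest possible upper limit of regret for generic odds. The cause is a risk in ordering the head of a list, which we computed sharply and which more data do not reduce in the worst case. It can be avoided by keeping ties, by knowing the maximal precision, or by an integrability assumption on the density.

## Appendix - Technical Proofs

**Proof of Proposition 1.** Consider the complete metric space of all laws on $\mathbb R\times\{-1,+1\}$ with Lebesgue densities, under total variation. Let $F_n=\{\widehat\eta_n=1\}$. Let $O'_m$ be the set of $P$ such that, for some $n\ge m$,
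$$P(F_n\times\{-1\})>m\,P(F_n\times\{+1\})$$
with probability greater than $1-1/m$. The inequality then holds with a fixed positive margin, still with probability greater than $1-1/m$. Hence $O'_m$ is open.

We show that it is dense. Laws $P_0$ with compact support and $\eta\le1-\gamma$ for some $\gamma>0$ are dense. Fix one, fix $\varepsilon\in(0,1/2)$, and write $k=k_n$. A *group* consists of five unit intervals, each carrying a uniform mass. Up to translation, they are:

- a negative interval centered at $0$, of mass $1/(nk)$;
- two positive intervals centered at $\pm4$, of mass $3k/(4n)$ each;
- two negative intervals centered at $\pm7$, of mass $3k/(4n)$ each.

Place $\lfloor\varepsilon n/(4k)\rfloor$ groups far from one another and from the support of $P_0$, and give the remaining mass to $P_0$. The resulting law $P$ is within $\varepsilon$ of $P_0$.

A central interval lies in $F_n$ if it contains no sample point and its two positive neighbors together contain at least $k$. This has probability tending to one. By Markov's inequality, with probability tending to one at least half of the central intervals lie in $F_n$. Then $P(F_n\times\{-1\})\ge\varepsilon/(16k^2)$ for large $n$.

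A point of a positive interval can lie in $F_n$ only if that interval contains at least $k$ sample points, or the adjacent outer interval contains none. By Chernoff's bound, this has probability $O(e^{-ck})$ for some $c>0$. A point in the support of $P_0$ lies in $F_n$ with probability at most $(1-\gamma)^k+e^{-cn}$. Hence $\mathbb E\,P(F_n\times\{+1\})$ is exponentially small in $k$, and $P\in O'_m$ for large $n$.

The conditions that both class densities be positive almost everywhere, and that $M=1$, also define dense $G_\delta$ sets. By Baire's theorem, some $P$ satisfies them and belongs to every $O'_m$. However ties are broken, $F_n$ remains an upper level set. So, for every large $m$, there is $n\ge m$ at which an $m$-dip has probability greater than $1-1/m$. We conclude by (3). □

**Proof of Theorem 2.** We use the one-sided maximal inequality of Riesz (1932). For integrable $g\ge0$ on $\mathbb R$, the set of $v$ such that $\sup_{t>0}t^{-1}\int_v^{v+t}g>\lambda$ has Lebesgue measure at most $\lambda^{-1}\int g$. Applying it to long truncations of a 1-periodic $g\ge0$ gives, for $V$ uniform on $(0,1)$,
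$$\mathbb P\Big\{\sup_{0<t\le1}\frac1t\int_V^{V+t}g>\lambda\Big\}\le\frac1\lambda\int_0^1g. \tag{4}$$

**Lemma 6** *Let $\rho\ge r_0$, $G(B)>0$ and $X_*\sim G(\cdot\mid B)$. Suppose that $s$ lists $B$ first, by increasing $\langle\iota(x)-\iota(X_*)\rangle$. Then, for $\lambda>0$,*
$$\mathbb P\Big\{\sup_{\beta\le G(B)}q_s(\beta)>r_0+\lambda\Big\}\le\frac{\nu(B)/G(B)-r_0}{\lambda}.$$

Proof of the lemma. Under $G(\cdot\mid B)$, the variable $U(x)=G(\iota\le\iota(x)\mid B)$ is uniform. Let $g(u)\ge0$ be the conditional mean of $\rho-r_0$ given $U=u$, extended periodically. With $V=U(X_*)$, we have $q_s(tG(B))-r_0=t^{-1}\int_V^{V+t}g$. Apply (4). □

Write $J=J_n$. Let $\widehat\nu(B)$ be the number of odd-indexed negative instances in $B$, divided by the total number of odd-indexed positive instances. The Dvoretzky-Kiefer-Wolfowitz and Hoeffding inequalities, with the Borel-Cantelli lemma, show that almost surely, for large $n$ and all $j$,
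$$|G(B_j)-1/J|\le n^{-2/5},\qquad|\widehat\nu(B_j)-\nu(B_j)|\le n^{-2/5}. \tag{5}$$
We work on this event. Set
$$\kappa_n=Jn^{-2/5},\quad V_j=B_1\cup\dots\cup B_j,\quad v_j=G(V_j),\quad \widehat q_j=J\widehat\nu(V_j)/j .$$
Then $\kappa_n\to0$. By Step 2 of the algorithm, $\widehat q_j$ is nondecreasing in $j$, and $V_j$ minimizes $\widehat\nu$ among unions of $j$ blocks.

Fix $\beta\in(0,1)$ and $\gamma>0$. Some set $I$ satisfies $G(I)>\beta$ and $\nu(I)<\beta q^*(\beta)+\gamma$. A Borel injection generates the Borel $\sigma$-field, so by approximation we may take $I$ to be the preimage under $\iota$ of a finite union of intervals. Only boundedly many blocks meet both $I$ and its complement. Thus $I$ eventually contains $\lceil\beta J\rceil$ blocks, and $\widehat\nu(V_{\lceil\beta J\rceil})\le\nu(I)+\kappa_n$.

It follows that $\limsup_n\widehat q_{\lceil\beta J\rceil}\le q^*(\beta)$. By (5), this also holds for $\beta=1$. Monotonicity of $\widehat q_j$, uniform continuity of $q^*$ and (5) now give, uniformly in $j$,
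$$\frac{\nu(V_j)}{v_j}\le\frac{\widehat q_j+\kappa_n}{1-\kappa_n}\le q^*(v_j)+o(1).$$
In particular, $e_n=\nu(B_1)/G(B_1)-r$ tends to zero.

Let $s$ list the blocks in order, with any ordering or ties inside them. Since $\beta(q_s(\beta)-r)$ is nondecreasing, for $j\ge1$ and $\beta\in[v_j,v_{j+1}]$ we have
$$q_s(\beta)-r\le\frac{v_{j+1}}{v_j}\big(q^*(\beta)-r+o(1)\big).$$
The ratio is eventually at most 3, and it tends to 1 uniformly over $\beta\ge\epsilon$ for each $\epsilon>0$. For $\beta\le\epsilon$, we have $q^*(\beta)-r\le q^*(\epsilon)-r$, which vanishes with $\epsilon$. Therefore, uniformly over such $s$,
$$\sup_{\beta\ge v_1}\big(q_s(\beta)-q^*(\beta)\big)\to0\quad\text{a.s.} \tag{6}$$
On $(0,v_1]$ we have $q_{\bar s_n}=r+e_n$. With (2), this proves (ii).

For (i), condition on the whole odd-indexed sequence. Given that it exists, the anchor has law $G(\cdot\mid B_1)$. By Lemma 6,
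$$\mathbb P\Big\{\sup_{\beta\le v_1}q_{s_n}(\beta)>r+\lambda\ \Big|\ \text{odd sequence}\Big\}\le\frac{e_n}\lambda+(1-pv_1)^{\lfloor n/2\rfloor}. \tag{7}$$
Since $v_1\sim n^{-1/4}$, the right side tends to zero almost surely. Together with (2) and (6), this proves (i). □

**Proof of Theorem 3.** Put $\bar\rho=(1-p)/p$, $r_0=(1-M_0)/M_0$ and $z=(1-a)/a$, so that $\pi=(\bar\rho-r_0)/(z-r_0)$. The upper bound follows from Lemma 6 with $B=\mathcal X$ and $\lambda=z-r_0$.

The lower bound rests on a mixture argument in the style of Le Cam (1973). We state it in the generality needed for Theorem 4. Let $G$ be standard Gaussian, and let $\bar\rho\in L^1_+(G)$ satisfy $\bar\rho\ge\delta>0$. Let $R_1,\dots,R_J$ be disjoint sets of positive mass, with union $R$. For $x\in R_j$, let $G_\ell(\cdot\mid x)$ be $G$ conditioned on the intersection of $R_j$ with the dyadic cube of side $2^{-\ell}$ containing $x$. Draw independent points $Z_{ji}\sim G(\cdot\mid R_j)$, for $j\le J$ and $i\le K$, and define $\rho_Z$ by
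$$\rho_Z\,G=(\bar\rho-\delta\mathbb I_R)\,G+\sum_{j=1}^J\frac{\delta\,G(R_j)}K\sum_{i=1}^KG_\ell(\cdot\mid Z_{ji}). \tag{8}$$
Then $\rho_Z\ge\bar\rho-\delta$, $\rho_Z=\bar\rho$ outside $R$, and $\|\rho_Z\|_1=\|\bar\rho\|_1$.

Fix $N<K$, and regard the seed as part of the sample. Let $\mathbb Q$ be the law under which $\mathcal D_N$ is drawn from $P_{\bar\rho}$, and points $W_{ji}\sim G(\cdot\mid R_j)$, for $j\le J$ and $i\le K-N$, are drawn independently of each other and of $\mathcal D_N$. This law does not depend on $\ell$. By martingale convergence and Fubini's theorem, every set $A$ depending measurably on $\mathcal D_N$ satisfies
$$G_\ell(A\mid W_{ji})\to\mathbb I_A(W_{ji})\quad\mathbb Q\text{-a.s., as }\ell\to\infty. \tag{9}$$

**Lemma 7** *One can draw $Z$, draw $\mathcal D_N$ from $P_{\rho_Z}$, and select for each $j$ a subfamily $(W_{ji})_{i\le K-N}$ of $(Z_{ji})_{i\le K}$, so that for every measurable $F$,*
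$$\mathbb P\{(\mathcal D_N,W)\in F\}\ge(1-N^2/K)\,\mathbb Q(F).$$

Proof of the lemma. The law $P_{\rho_Z}$ is a mixture, with deterministic weights, of a fixed background law and of the $JK$ laws $G_\ell(\cdot\mid Z_{ji})$ with label $-1$. To choose the component of each observation, draw a type (background, or some $j$) and an independent uniform index in $\{1,\dots,K\}$. Let $W$ consist of the $Z_{ji}$ whose index $i$ is among the first $K-N$ indices never drawn.

The $N$ indices are distinct with probability at least $1-N^2/K$, independently of the types and of $Z$. Given distinct indices, different observations use different points of $Z$, and none uses a point of $W$. Since $\mathbb E\,G_\ell(\cdot\mid Z_{ji})=G(\cdot\mid R_j)$, the conditional law of $(\mathcal D_N,W)$ is $\mathbb Q$. □

Now take the constant $\bar\rho=(1-p)/p$, with $J=1$, $R_1=\mathcal X$ and $N=n$. Take $\delta=\bar\rho-r'$ for some $r'\in(r_0,\bar\rho)$. Every $P_{\rho_Z}$ belongs to the class in the theorem, and under it
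$$q_{s_n}(\beta)\ge r'+\frac\delta{K\beta}\sum_{i\le K-n}G_\ell\big(A_{s_n}(\beta)\mid W_{1i}\big).$$
Under $\mathbb Q$, the recalls at which the $W_{1i}$ enter the list are i.i.d. uniform, because $s_n\in\mathcal S_0$. Let $\widehat U$ be their empirical cdf. By (9), for all rational $\beta$ the right side converges almost surely to $r'+\delta(1-n/K)\widehat U(\beta)/\beta$.

The theorem of Daniels (1945) states that $\mathbb P\{\sup_\beta\widehat U(\beta)/\beta>\lambda\}=1/\lambda$ for every $\lambda>1$ and every sample size. By right-continuity, the supremum may be taken over rational $\beta$. Fatou's lemma and Lemma 7 give
$$\sup_P\mathbb P\Big\{\sup_\beta q_{s_n}(\beta)>z\Big\}\ge\Big(1-\frac{n^2}K\Big)\Big(1-\frac nK\Big)\frac{\bar\rho-r'}{z-r'}.$$
Let $K\to\infty$ and $r'\downarrow r_0$. □

**Proof of Theorem 4.** We prove a more general statement, which is needed for Theorem 5. Fix $r\ge0$ and a sequence $r_k$ strictly decreasing to $r$. Assume only that the rule is tie-free and weakly consistent at every regular $\rho$ with $\inf\rho\in\{r_1,r_2,\dots\}$. We shall find a regular $\rho$ with $\inf\rho=r$ under which $\limsup_n\Delta(s_n)=1/(1+r)$ almost surely.

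Every $P_\rho$ is dominated by every regular distribution, so the rule is tie-free under all of them. The sets $A_{s_n}(\beta)$ are defined through $G$, so they are the same functions of the sample for all $\rho$. The total variation distance between $P_\rho$ and $P_{\rho'}$ is at most $\|\rho-\rho'\|_1$. Define
$$O_m=\Big\{\rho\in L^1_+(G):\ \mathbb P_\rho\Big(\exists n\ge m,\ \exists\beta:\int_{A_{s_n}(\beta)}\rho\,dG>m\beta\Big)>1-\frac1m\Big\}.$$
This set is open in $L^1_+(G)$. Indeed, the probability remains above $1-1/m$ if $n$ is restricted to a large finite range and the inequality is required with a small fixed margin. A small change of $\rho$ in $L^1$ then preserves both the inequality and the bound on its probability.

Let $E$ be the set of regular $\rho$ with $\rho>r$ everywhere, and let $T(x)=\{y:|y|\ge x\}$. For $b>0$, let $\chi_b$ be a smooth function with values in $[0,1]$, equal to 1 on $\{|y|\le b\}$ and to 0 on $T(b+1)$. Let
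$$\phi_b(y)=\exp\Big(-|y|^2-\frac1{|y|^2-b^2}\Big)\,\mathbb I\{|y|>b\}.$$
If $\rho_0\in E$ and $g\ge r$ is smooth and $G$-integrable, then
$$\chi_b\rho_0+(1-\chi_b)g+c\,\phi_b\in E \tag{10}$$
for all but countably many $c\in(0,1)$. The reason is that $\nabla\phi_b\neq0$ almost everywhere on $T(b)$, so the critical sets in $T(b)$ for different $c$ are disjoint up to null sets.

**Lemma 8** *Let $\rho_0\in E$, $b>0$ and $m\ge1$. There is $\rho_1\in O_m$ with $\rho_1\ge r$, with $\rho_1=\rho_0$ on $\{|y|\le b\}$, and with $\|\rho_1-\rho_0\|_1\le\int_{T(b)}(2\rho_0+3)\,dG$.*

Proof of the lemma. Choose $r'$ among the $r_k$ with $r'<r+1$ and $r'<\min_{|y|\le b+1}\rho_0(y)$. Let $\bar\rho$ be given by (10) with $g\equiv r'$. It is regular, exceeds $r'$ everywhere, and tends to $r'$ at infinity. So the rule is weakly consistent at $P_{\bar\rho}$. Put $\delta=r'-r$ and $\theta=1/(8m)$, and choose $J$ with $e^{-J\delta/(8m)}\le\theta$.

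*Step 1: moving the top of the list.* In this step, probabilities refer to $P_{\bar\rho}$. Starting from $x_1=b+1$, we construct deterministic $\beta_j$, $n_j$ and $x_{j+1}$ for $j=1,\dots,J$.

Given $x_j$, let $\gamma=\min_{|y|\le x_j}\bar\rho(y)-r'>0$. Choose $\beta_j\in(0,1)$ with $q^*(\beta_j)<r'+\gamma/8$. By weak consistency, there is $n_j\ge m$ such that, with probability at least $1-\theta/J$, we have $q_{s_{n_j}}\le r'+\gamma/4$ on $(0,\beta_j]$. Write $A_j(\beta)=A_{s_{n_j}}(\beta)$. On this event, for $\beta\le\beta_j$,
$$\gamma\,G\big(A_j(\beta)\setminus T(x_j)\big)\le\int_{A_j(\beta)}(\bar\rho-r')\,dG\le\gamma\beta/4 .$$
Hence $G(A_j(\beta)\cap T(x_j))\ge3\beta/4$.

The random function $\zeta_j(x)=\sup_\beta G(A_j(\beta)\cap T(x))/\beta$ takes values in $[0,1]$ and decreases to a limit $\zeta_j(\infty)$. Choose $x_{j+1}>x_j$ so that $\zeta_j(x_{j+1})\le\zeta_j(\infty)+1/8$ with probability at least $1-\theta/J$. Set $R_j=T(x_j)\setminus T(x_{j+1})$.

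Let $N=\max_jn_j$. With probability at least $1-2\theta$, at least one of the following events, both determined by $\mathcal D_N$, occurs:
$$\Omega_1=\{\zeta_j(\infty)>1/8\text{ for some }j\},$$
$$\Omega_2=\{G(A_j(\beta)\cap R_j)\ge\beta/2\text{ for all }j\text{ and all }\beta\le\beta_j\}.$$

*Step 2: hiding negative instances.* Apply (8) to these $\bar\rho$, $\delta$ and $R_j$. Take $K\ge N^2/\theta$, large enough that
$$t_j=\frac{\delta\,G(R_j)}{2mK}\le\beta_j\quad\text{for all }j.$$
Under $\mathbb Q$, given a sample in $\Omega_2$, the events $\{W_{ji}\in A_j(t_j)\}$ are independent. Each has probability at least $t_j/(2G(R_j))=\delta/(4mK)$, and there are at least $JK/2$ of them. So the probability that none occurs is at most $e^{-J\delta/(8m)}\le\theta$. By (9), for $\ell$ large the event
$$\Omega_1\cup\big\{G_\ell(A_j(t_j)\mid W_{ji})>1/2\text{ for some }j,i\big\}$$
has $\mathbb Q$-probability at least $1-4\theta$. In the experiment of Lemma 7, it has probability at least $1-5\theta$. In that experiment, its second part implies by (8) that
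$$\int_{A_j(t_j)}\rho_Z\,dG>\frac{\delta\,G(R_j)}{2K}=m\,t_j\quad\text{for some }j. \tag{11}$$
We can therefore fix a value of $Z$ such that, under $P_{\rho_Z}$, either $\Omega_1$ or (11) holds with probability at least $1-5\theta$.

*Step 3: the case of escape to infinity.* Set $\rho_1=\rho_Z+8m\,\mathbb I_{T(x)}$, where $x>b$ is so large that $8m\,G(T(x))\le\min\{\theta/N,\,G(T(b))\}$. Under $P_{\rho_1}$, either $\Omega_1$ or (11) holds with probability at least $1-6\theta>1-1/m$. Inequality (11) persists when $\rho_Z$ is replaced by $\rho_1$. On $\Omega_1$, we have $\zeta_j(x)>1/8$ for some $j$, so $\int_{A_j(\beta)}\rho_1\,dG>m\beta$ for some $\beta$. Thus $\rho_1\in O_m$.

Finally, $\rho_1\ge\bar\rho-\delta\ge r$, and $\rho_1=\rho_0$ on $\{|y|\le b\}$. The norm bound follows from $\bar\rho\le\rho_0+2$ and $\int_{T(b)}\rho_Z\,dG=\int_{T(b)}\bar\rho\,dG$. □

Equip $E$ with the metric
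$$D(\rho,\rho')=\|\rho-\rho'\|_1+\inf\{e^{-b}:\ b\ge0,\ \rho=\rho'\text{ on }\{|y|<b\}\}.$$
A Cauchy sequence is eventually constant on every ball and converges in $L^1$. Its limit is therefore in $E$, so $(E,D)$ is complete.

The sets $O_m\cap E$ are open for $D$. To see that they are dense, take $\rho_0\in E$ and a large $b$, and let $\rho_1$ be given by Lemma 8 with radius $b+1$. Apply (10) with a smooth $g\ge r$ close to $\rho_1$ in $L^1$, and with $c$ small. The result equals $\rho_0$ on $\{|y|\le b\}$ and differs from $\rho_1$ by $(1-\chi_b)(g-\rho_1)+c\phi_b$. It lies in $O_m$ by openness, and its $D$-distance to $\rho_0$ is arbitrarily small for large $b$.

The sets $\{\rho\in E:\inf\rho<r+1/m\}$ are open too, and they are dense by (10) with $g\equiv r$. Baire's theorem gives $\rho\in E\cap\bigcap_mO_m$ with $\inf\rho=r$. Under $P_\rho$, the events "some $s_n$ with $n\ge m$ has an $m$-dip" decrease in $m$ and have probability greater than $1-1/m$. They all therefore have probability one. By (3), $\limsup_n\Delta(s_n)=1/(1+r)$ almost surely.

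The case $r=0$ is the first assertion of the theorem. In that case $E$ is dense in $L^1_+(G)$, as one sees by adding a suitable small multiple of $e^{-|y|^2}$ to a smooth nonnegative approximation. So each $O_m$ is open and dense in $L^1_+(G)$. The conditions $\rho>0$ almost everywhere and $\operatorname{ess\,inf}\rho=0$ also define dense $G_\delta$ sets. The argument just given applies on the intersection of all these sets. □

**Proof of Theorem 5.** (i) Let $\mathcal R=\{1/M-1:M\in\mathcal M\}$. If $\mathcal R$ contains a strictly decreasing sequence and its limit, the general statement proved above rules out strong consistency.

Suppose that it does not. In the notation of the proof of Theorem 2, for those $n$ at which $\widehat q_1$ is defined and $\kappa_n<1$, set
$$u_n=\frac{\widehat q_1+\kappa_n}{1-\kappa_n},\qquad\widehat r_n=\sup\{x\in\mathcal R:x\le u_n\},$$
with $\sup\emptyset=-\infty$. That proof shows that, almost surely, $u_n\to r$ and eventually $u_n\ge r+e_n\ge r$. Since $r\in\mathcal R$ is isolated from the right in $\mathcal R$, we eventually have $\widehat r_n=r$.

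Let $\tau_0=0$, and let $\tau_j$ be the first $n>\tau_{j-1}$ with $u_n-\widehat r_n\le2^{-j}$. These stopping times are almost surely finite and depend only on the odd-indexed sequence. Eventually $e_{\tau_j}\le2^{-j}$. At time $n$, output the function $s_{\tau_j}$ of Algorithm 1 for the last $\tau_j\le n$, and output $\iota$ before $\tau_1$. The bounds (7) are summable along $n=\tau_j$. The Borel-Cantelli lemma, applied conditionally on the odd sequence, and (6) give $\Delta(s_{\tau_j})\to0$ almost surely.

(ii) Choose $\Lambda\ge1$ such that $\Phi(y)\ge n^4y$ for $y>\Lambda$. Tile $\mathbb R^d$ by grid cubes $Q$ of side $h$, where $h^d=n^{-8}/\Lambda$. Draw independent uniform variables $\xi_Q$, and put $w(x)=\langle\xi_Q+x^{(1)}/h\rangle$ for $x\in Q$, where $x^{(1)}$ is the first coordinate. Output $-j-w(x)$ on $B_j$. The level sets of this function are Lebesgue null. By (6), it remains to control the sets $B_1\cap\{w\le t\}$.

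Condition on the data, and let $g$ be either $\eta f\,\mathbb I_{B_1}$ or $(1-\eta)f\,\mathbb I_{B_1}$. The image of $g\,dx$ under $w$ has the 1-periodic density
$$S(v)=\sum_Qg_Q(v-\xi_Q),$$
where $g_Q$ is the density of the image of $g\,\mathbb I_Q\,dx$ under $\langle x^{(1)}/h\rangle$. The terms are independent, and $\mathbb E\,S(v)=\int g$.

Split $g$ according to whether $f\le\Lambda$. For the first part, each term is at most $\Lambda h^d=n^{-8}$, so the variance of the sum is at most $n^{-8}$. The second part has integral at most $n^{-4}\int\Phi(f)$. Therefore
$$\mathbb E\Big|S(v)-\int g\Big|\le n^{-4}\Big(1+2\int\Phi(f)\Big).$$
The law of $S$ is invariant under translations. We may thus shift it by an independent uniform variable and apply (4) to $|S-\int g|$, obtaining
$$\mathbb P\Big\{\sup_{0<t\le1}\Big|\frac1t\int_{\{w\le t\}}g\,dx-\int g\,dx\Big|>\frac1n\Big\}=O(n^{-3}).$$
By the Borel-Cantelli lemma, almost surely, for large $n$ and all $t\in(0,1]$,
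$$\frac{\nu(B_1\cap\{w\le t\})}{G(B_1\cap\{w\le t\})}\le\frac{p\,\nu(B_1)+1/n}{p\,G(B_1)-1/n}.$$
The right side tends to $r$, since $e_n\to0$ and $G(B_1)\sim n^{-1/4}$. With (2) and (6), this proves strong consistency. □
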